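# Item Suppression in the Worst Case: When Dependent Random Choice Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A transaction database can be protected against an attacker who knows p items by suppressing items until every remaining itemset of size at most p has support 0 or at least k. We ask how many items can be guaranteed to survive. Suppose that there are d items, each of frequency at least α, and at least k·d^c transactions. Let t = ⌈(p−1)/c⌉. We prove that the worst-case fraction of surviving items tends to exactly α^t as d grows, provided that p ≥ 3, 0 < c < p−1, (p−1)/c is not an integer, α < 1/(t+1) and k ≥ t+1. The guarantee comes from the known method of dependent random choice, which keeps the items common to t random transactions. The new result is the matching impossibility. It shows that in this range the method is optimal in the exponent, in the leading constant, and in the location of every jump of t.

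**Categories and Subject Descriptors**
H.2.8 [**Database Applications**]: Data Mining; G.2.1 [**Discrete Mathematics**]: Combinatorics

**General Terms**
Algorithms, Theory

**Keywords**
Coherence, item suppression, dependent random choice, intersecting families

## 1. INTRODUCTION

### 1.1 Motivations

Traditional k-anonymity destroys most of a high-dimensional database [2]. Xu, Wang, Fu and Yu [1] responded by limiting the attacker to p known items. They called the resulting requirement (h,k,p)-coherence; k^m-anonymity [3] is a closely related notion. To preserve the supports of published itemsets, they delete a suppressed item from every transaction. They proved that optimal suppression is NP-hard and evaluated a greedy heuristic.

Their work leaves a basic question open: how much data can a publisher be sure of keeping once the attacker is bounded? Two examples show what is at stake.

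**Example 1** Draw t transactions at random and keep the items that occur in all of them. An item of frequency α survives with probability α^t. An itemset of support below k survives with probability below (k/n)^t, where n is the number of transactions. If n/k is polynomial in the number of items, a constant t therefore suffices, and a constant fraction of the items is kept. ■

**Example 2** Take n transactions and create an item for every subset of them, weighted as a random subset of density α < 1/(t+1). By the weighted Erdős–Ko–Rado theorem, any collection of items of weight more than α^t contains two items with fewer than t transactions in common. This matches the fraction in Example 1, but it uses 2^n items. ■

Example 1 is *dependent random choice*, a standard tool of extremal combinatorics; see Lemma 2.1 of the survey by Fox and Sudakov [4]. It ignores nearly all of the database, so one might expect a careful optimizer to do much better. Example 2 does not exclude this when the number of items is polynomial in the number of transactions.

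The closest earlier limitations of the method are due to Kostochka and Sudakov [5] (see [4, Section 4]) and to Im, Jiang, Liu and Tran [6]. They construct dense graphs in which no linear-size vertex set has linear-size common neighborhoods for all its pairs or tuples. Those results concern supports that are a constant fraction of n. They do not determine what can be kept when the support threshold is polynomially smaller than n. The family of Example 2 is also known as the biased long code [9]. The short code [10] imitates its analytic properties with fewer sets, but still with superpolynomially many.

### 1.2 Contributions

**Contribution 1** We determine the asymptotic worst-case optimum of the suppression problem of [1], under the conditions listed in the abstract (Theorem 1). The optimum is a step function of the population exponent c, and Example 1 attains it. The impossibility is unconditional and holds for every h. In the same range, allowing deletions from individual transactions improves the worst-case guarantee by at most a factor 1/α.

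**Example 3** Let p = 3, α = 10% and k ≥ 4. For large d, the best possible guarantee is about 1% of the items whenever 1 < c < 2. It is about 0.1% whenever 2/3 < c < 1. Thus increasing the population from k·d^{1.01} to k·d^{1.99} gains nothing in the worst case. ■

**Contribution 2** For p ≥ 3 and t ≥ 2, we obtain a version of Example 2 with only n^{(t−1)/(p−1)+o(1)} items, in which the rare itemset has up to p items (Theorem 2). By Example 1 this exponent is optimal. In graph terms, the theorem gives bipartite graphs on which dependent random choice is asymptotically exact.

The construction borrows several ideas.

- Choosing sets with a small intersection from a large biased family is a step used by Dinur, Guruswami, Khot and Regev [9].
- Separating codewords by weighted sums follows the induced matchings of Fischer et al. [11].
- Our layers of geometrically decreasing mass were suggested by Simons' example [12], in which the marginals of three random variables do not determine the expectation of their sum.
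- Lemma 3 uses a triangular linear-independence argument, in the spirit of Frankl and Pach [13].

Section 2 states the results. Section 3 gives the algorithm. Section 4 constructs the hard databases. Section 5 lists what remains open.

## 2. PROBLEM STATEMENTS

A database D has n transactions over d public items and possibly some private items. Sup(β) counts the transactions that contain the itemset β. The *frequency* of an item e is Sup(e)/n.

### 2.1 Coherence

**Definition 1 (Coherence [1])** Let β be a set of at most p public items with Sup(β) > 0. It is a *mole* if Sup(β) < k, or if some private item occurs in more than a fraction h of the transactions containing β. A database without moles is *(h,k,p)-coherent*. ■

When h = 1, only the support condition remains. We call a nonempty set of at most p public items *rare* if its support is below k, including support 0.

### 2.2 Item Suppression/Information Loss

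An *(h,k,p)-cohesion* of D is a coherent database obtained by deleting some public items from all transactions. We measure its quality by the number of public items kept. *Local suppression* is more permissive: it may delete any occurrences of public items, and it may delete whole transactions.

### 2.3 Problem

We seek the largest fraction of items that can be guaranteed from the frequencies and the population size alone.

**Theorem 1** Fix integers p ≥ 3 and t ≥ 2, and reals c, α, η with

(p−1)/t < c < (p−1)/(t−1),  0 < α < 1/(t+1),  η > 0.

Call a database *admissible* if it has d public items, each of frequency at least α, and at least k·d^c transactions. For all sufficiently large d and every k ≥ t+1:

(a) Every admissible database has a (1,k,p)-cohesion that keeps at least (α^t − η)d items.

(b) There is an admissible database in which, for every h, no (h,k,p)-cohesion keeps more than (α^t + η)d items.

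(c) In the database of (b), no coherent release obtained by local suppression keeps more than a fraction α^{t−1} + η of the public item occurrences.

Parts (b) and (c) follow from a statement about set systems. For a finite set Σ, let μ_λ be the law of a random subset that includes each element independently with probability λ. A family of subsets is *r-wise t-intersecting* if any r members, with repetition allowed, share at least t elements. Let μ\*(λ,r,t) be the supremum of the μ_λ-measures of such families, over all finite Σ.

We use the weighted Erdős–Ko–Rado theorem [7, 8] in the form

μ\*(λ,r,t) = λ^t for r ≥ 2 and λ < 1/(t+1).  (1)

The cited theorem is the case r = 2. The other cases follow because an r-wise t-intersecting family is also 2-wise t-intersecting, and all supersets of a fixed t-set attain the bound.

**Theorem 2** Fix p ≥ 3, t ≥ 2, 0 < c < (p−1)/(t−1), and λ, η ∈ (0,1). For all sufficiently large d there is a database with d public items and at least d^c transactions such that:

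- every item has frequency in [λ−η, λ+η];
- every set of at least (μ\*(λ,p−1,t) + η)d items contains a nonempty itemset of size at most p and support at most t−1.

## 3. INTERSECTION ALGORITHM

This section is the standard argument of [4], with a general selection rule. Let 𝒜 be an upward-closed p-wise t-intersecting family of subsets of [q] = {1,…,q}.

1. Draw q transactions independently and uniformly.
2. Keep an item if the set of draws that contain it belongs to 𝒜.
3. Suppress one item from each rare itemset that remains.

**Lemma 1** Suppose that all frequencies are at least α and n ≥ k. The output is (1,k,p)-coherent, and the expected number of items kept is at least

μ_α(𝒜)·d − C(q,t)·d^p·(k/n)^t.

Proof: Since 𝒜 is upward closed, each item survives Step 2 with probability at least μ_α(𝒜). An itemset of size at most p survives only if at least t draws contain it. For a rare itemset this has probability at most C(q,t)(k/n)^t. There are at most d^p rare itemsets, and each causes at most one deletion in Step 3. ■

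Proof of Theorem 1(a): Take q = t and 𝒜 = {[t]}. The error term is at most d^{p−ct}, which is o(d). ■

Supports and confidences of the remaining itemsets do not change. Hence the output is also (h,k,p)-coherent whenever all moles of D have support below k.

## 4. HARD DATABASES

We first describe the plan. A transaction will be a long vector, called a *row*. An item will have a *key*, which defines a test passed by almost all rows, and a list of allowed patterns on a small sample of the coordinates.

From any large collection of items we choose p−1 that use the same sample and have at most t−1 patterns in common. We also choose a p-th item. The p keys are selected so that a row passing all the tests is almost determined by its pattern.

### 4.1 Parameters and Rows

Fix the parameters of Theorem 2 and put g = t−1. Choose c₁ and ε > 0 with

c < c₁ < (p−1)/g,  (1−2ε)(p−1) > c₁g.

For an integer M put J = (p−1)M and L = ⌈8pJ/ε⌉. Since L = O(M), we can fix M so large that

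M^{(1−2ε)(p−1)} > 2(20L)^{c₁g}.

Put γ = ε/(64p²M²). Next, s will be a sufficiently large constant. Finally d tends to infinity, and N is the largest integer with (20L)^{gN} ≤ d.

Let W = {0,…,M}^{p−1}. We write the components of z ∈ W as z(2),…,z(p). A *row* is a vector w ∈ W^N.

**Observation 1** For large d, a Hamming ball of radius 2εN contains at most a fraction d^{−c₁} of all rows. Indeed, it has at most 2^N·|W|^{2εN} elements. The fraction is therefore at most (2M^{−(1−2ε)(p−1)})^N, and d < (20L)^{g(N+1)}.

### 4.2 Keys and Candidate Items

A *tower* is a pair τ = (b,θ) with 2 ≤ b ≤ p and 1 ≤ θ ≤ M. There are J towers. Put m = ⌊log₂(N/s)⌋. The *height* m_τ ∈ {m, m+1} is chosen to be even if b < p and odd if b = p.

The alphabet Ω has two kinds of symbols.

- The *base* symbols 0,…,L−1 have weight 1 each.
- For each tower τ and each 1 ≤ a ≤ m_τ, *layer* (τ,a) consists of the symbols (τ,a,0) and (τ,a,1), of weight 2^{−a} each.

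Thus layer 1 weighs as much as one base symbol, and layer a+1 weighs as much as one symbol of layer a. The total weight Z lies between L and L+2J ≤ 2L.

Let π(σ) be the weight of σ divided by Z. Put ν = N/Z and κ(σ) = 1/(Nπ(σ)). A symbol in layer a has κ(σ) ≤ (Z/s)2^{a−m}. Summing a geometric series gives

ζ := Σ_σ √κ(σ) ≤ L√(Z/N) + 10J√(Z/s).  (2)

So ζ can be made as small as we wish by choosing s, and then d, large.

A *key* is an array ω ∈ Ω^I, where I = [g]×[N]. A *random key* has law π^I. For j ∈ [g] and σ ∈ Ω, define

δ_{j,σ}(ω,w) = Σ_{z∈W} | κ(σ)·#{l : ω_{jl} = σ, w_l = z} − 1/|W| |,

and let δ(ω,w) be the sum of these over all j and σ.

**Observation 2** If f: W → [−M,M] has mean f̄, then

| Σ_{l: ω_{jl}=σ} f(w_l) − Nπ(σ)·f̄ | ≤ Nπ(σ)·M·δ_{j,σ}(ω,w).

**Observation 3** For a random key and an independent uniform row, E δ(ω,w) ≤ g√|W|·ζ. This is because each normalized count has mean 1/|W| and variance at most κ(σ)/|W|.

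The *sample* of ω is Q(ω) = (Q_τ)_τ, where Q_τ is the set of entries of ω in the last layer (τ,m_τ). For a sample Q, let S(Q) be the set of l ∈ [N] such that (j,l) ∈ Q_τ for some j and τ. Put Σ_Q = W^{S(Q)}. The *pattern* of a row w is its restriction w|_Q ∈ Σ_Q to S(Q).

**Definition 2** A *candidate item* is a pair (ω,F) with F ⊆ Σ_{Q(ω)}. A row w *contains* it if δ(ω,w) ≤ γ and w|_{Q(ω)} ∈ F. The measure P on candidates draws a random key ω and then draws F from μ_λ on Σ_{Q(ω)}. ■

We will need to replace a key by a nearby one. Define the metric

dist(ω,ω′) = Σ_{i∈I: ω_i≠ω′_i} (κ(ω_i) + κ(ω′_i)).

Changing one entry affects only two counts, so

|δ(ω,w) − δ(ω′,w)| ≤ dist(ω,ω′) for every row w.  (3)

**Lemma 2** Let X be a key with independent entries, and suppose Pr[X ∈ A] ≥ ξ > 0. Then

Pr[dist(X,A) > γ] ≤ 4 Σ_i E κ(X_i)² / (ξγ²).

For a random key, Σ_i E κ(X_i)² ≤ gζ².

Proof: Let r = dist(X,A). The Efron–Stein inequality [14] bounds Var r by half the sum, over entries, of the mean squared change in r when that entry is resampled. Hence Var r ≤ 2Σ_i E κ(X_i)².

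Since r = 0 with probability at least ξ, we have ξ(E r)² ≤ Var r. So E r² ≤ 2 Var r/ξ, and Markov's inequality gives the first claim. For a random key the sum equals gΣ_σ κ(σ), which is at most gζ². ■

### 4.3 Moving a Key

The next lemma rotates some entries of a key without changing its distribution. An adversary may dictate which entries of one class move.

**Lemma 3** Let C_0,…,C_{K−1} be disjoint subsets of Ω of equal π-mass, where K ≥ 2. Let X be a random key. Suppose that a bit u_i is prescribed for each entry with X_i ∈ C_{K−1}; these bits may be correlated with X in any way.

On an extension of the probability space, one can define bits u_i for the entries in C_0 ∪ … ∪ C_{K−2}, and a key X′ with law π^I, such that:

- if X_i ∈ C_y, then X′_i ∈ C_{(y+u_i) mod K};
- if X_i is in none of the classes, then X′_i = X_i.

Proof: Condition on the set U of entries that lie in the classes, and on X outside U. The vector x of class numbers is then uniform on {0,…,K−1}^U.

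First suppose that the prescribed bits are a function of x. Let e_0,…,e_{K−1} be the standard basis of ℝ^K. Consider the second basis

f_y = e_y − e_{y+1} for y < K−1,  f_{K−1} = e_{K−1}.

For each x, form a tensor product G_x over i ∈ U. Its i-th factor is

- f_{x_i}, if x_i < K−1;
- e_{K−1}, if x_i = K−1 and u_i = 0;
- e_0, if x_i = K−1 and u_i = 1.

We have e_0 = f_0 + … + f_{K−1}. So G_x equals ⊗_i f_{x_i} plus a combination of tensors ⊗_i f_{y_i} in which y has fewer entries equal to K−1 than x has. By triangularity, the G_x are linearly independent.

The square matrix of their standard coordinates therefore has a nonzero term in its determinant. This gives a bijection x ↦ x′ with G_x(x′) ≠ 0 for all x. By the choice of factors, x′ = x + u mod K for a bit vector u that extends the prescribed bits. Since the map is a bijection, x′ is uniform.

In general, form a random table of prescribed bits indexed by all possible vectors x. At the actual x, enter the actual bits. Fill every other place independently from its conditional law. The table is independent of x. Apply the preceding argument to each fixed table.

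Finally, for i ∈ U, draw X′_i independently from π conditioned on the class x′_i. Then X′ has law π^I. ■

### 4.4 Recovering a Row from Its Pattern

**Lemma 4** Suppose that patterns v^1(Q),…,v^g(Q) ∈ Σ_Q are given for every sample Q. There are jointly distributed keys ω^1,…,ω^p and rows z^1,…,z^g with the following properties.

(i) Each ω^b has law π^I.

(ii) The keys ω^1,…,ω^{p−1} have the same sample Q.

(iii) With probability 1−o(1), uniformly in the given patterns, the following holds for every j and every row w. If w|_Q = v^j(Q) and δ(ω^b,w) ≤ 2γ for all b, then w is within Hamming distance εN of z^j.

Proof: *The coupling.* Draw a random key ω^1, which never changes, and let Q = Q(ω^1). Keys 2,…,p start as copies of ω^1.

For each tower τ = (b,θ) and each (j,l) ∈ Q_τ, prescribe the bit

u_{jl} = 1 if v^j_l(b) ≥ θ, and u_{jl} = 0 otherwise.

Tower τ has *moves* a = m_τ−1,…,1,0. Each move is an application of Lemma 3.

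- Move a ≥ 1 uses the classes {(τ,a,0)}, {(τ,a,1)} and layer (τ,a+1), in this order. It takes the bits on layer a+1 as prescribed and produces bits on layer a.
- Move 0 uses the classes {0},…,{L−1} and layer (τ,1), in this order. It takes the bits on layer 1 as prescribed and produces bits on the current base entries.

The even moves of tower (b,θ) act on key b. The odd moves act on key p if b < p, and on key 2 if b = p. This alternation needs p ≥ 3.

Perform all moves with a ≥ 1 first, in decreasing order of a within each tower. Then perform the moves 0 of each key b, in the order θ = 1,…,M.

Consecutive moves of a tower act on different keys, so each layer of each key is touched by at most one move. Just before a move, the acting key therefore agrees with ω^1 on the layers involved, and the prescribed bits are available on the right entries. After the move, these layers of that key never change again.

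Property (i) follows from Lemma 3, and it also holds for every intermediate key. By the parity of the heights, move m_τ−1 always acts on key p. No other key has its last layers touched, which gives (ii).

*A likely event.* Fix j and b ≥ 2. From now on we look only at entries (j,l), and we omit j from their subscripts.

Let x^0 be key b just before its moves 0. Let x^θ be that key after move 0 of tower (b,θ), so x^M = ω^b. Let B_θ be the set of base entries of x^{θ−1}, and let u^θ_l, for l ∈ B_θ, be the bits produced by that move.

Define ψ(y) = y on base symbols, ψ = L on layer 1 of every tower (b,θ), and ψ = 0 elsewhere. Put

Y_θ = Σ_l (ψ(x^θ_l) − ψ(x^{θ−1}_l)).

Each Y_θ is the difference of two identically distributed sums of N independent bounded variables. Also, an entry of a random key is non-base with probability at most 2J/L ≤ ε/(4p). By Chebyshev's inequality, with probability 1−o(1) both of the following hold for all j and b:

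- |Σ_θ (θ−½)Y_θ| ≤ N^{2/3};
- at most εN/2 coordinates l are non-base in at least one of the p final keys.

Assume this event. Call l *plain* if it is base in all p keys. A plain l belongs to every B_θ, because an entry that leaves the base during one of these moves never returns. Define z^j_l(b) = Σ_θ u^θ_l for plain l, and define z^j arbitrarily elsewhere. This definition does not involve any row.

Now let w satisfy the hypotheses of (iii), and put Δ = Σ_{b′=1}^p δ(ω^{b′},w) ≤ 2pγ.

*Along one tower.* For τ = (b,θ), let

f_θ(z) = z(b) − θ + ½,  f_θ^+ = max(f_θ, 0),

and let M_θ be the mean of f_θ^+ on W. Note that ½ ≤ |f_θ| ≤ M. Let R_a be the set of l for which ω^1_l is in layer (τ,a), and put

A_a = 2^{a−1} ν^{−1} Σ_{l∈R_a} u_l f_θ(w_l).

On the last layer, w agrees with v^j, so u_l f_θ(w_l) = f_θ^+(w_l). Observation 2 gives A_{m_τ} ≥ M_θ − MΔ.

Consider move a ≥ 1, acting on key b′. Let φ be 0, 1 and 2 on its three classes, and 0 elsewhere. The move increases φ by u_l on R_a and decreases it by 2u_l on R_{a+1}. Therefore

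A_a − A_{a+1} = 2^{a−1} ν^{−1} Σ_l (φ(ω^{b′}_l) − φ(ω^1_l)) f_θ(w_l).

Apply Observation 2 to both keys. The main terms cancel, and every symbol with φ(σ) ≠ 0 satisfies 2^{a−1}ν^{−1}φ(σ)Nπ(σ) = ½. Hence

|A_a − A_{a+1}| ≤ (M/2) Σ_σ (δ_{j,σ}(ω^{b′},w) + δ_{j,σ}(ω^1,w)),

where σ ranges over layers a and a+1. Each layer occurs in at most two of these sums. Adding them gives a total error of at most MΔ, however tall the tower is. Thus

Σ_{l∈R_1} u_l f_θ(w_l) ≥ ν(M_θ − 2MΔ).  (4)

*At the base.* Move 0 of tower (b,θ) increases ψ by u^θ_l on B_θ and decreases it by Lu_l on that tower's set R_1. Multiply these changes by f_θ(w_l) = w_l(b) − (θ−½), and sum over l and θ. Since ψ(x^0_l) = ψ(ω^1_l), we obtain

Σ_θ [ Σ_{l∈B_θ} u^θ_l f_θ(w_l) − L Σ_{l∈R_1} u_l f_θ(w_l) ]
  = Σ_l (ψ(ω^b_l) − ψ(ω^1_l)) w_l(b) − Σ_θ (θ−½)Y_θ.

By Observation 2, the first sum on the right has absolute value at most LνMΔ. Using (4) and Lν ≤ N, we get

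Σ_θ Σ_{l∈B_θ} u^θ_l f_θ(w_l) ≥ Lν Σ_θ M_θ − 3M²NΔ − N^{2/3}.  (5)

For the opposite bound, note that move 0 of a tower preserves the union of the base entries and the entries in that tower's first layer. So the indicator of B_θ is

1[ω^1_l is base] + Σ_{θ′<θ} ( 1[ω^1_l in layer ((b,θ′),1)] − 1[ω^b_l in layer ((b,θ′),1)] ).

Observation 2 then yields

Σ_{l∈B_θ} f_θ^+(w_l) ≤ LνM_θ + MNΔ.  (6)

Sum (6) over θ and subtract (5):

Σ_θ Σ_{l∈B_θ} ( f_θ^+(w_l) − u^θ_l f_θ(w_l) ) ≤ 4M²NΔ + N^{2/3}.

A term on the left is 0 if u^θ_l = 1[w_l(b) ≥ θ], and it is at least ½ otherwise. Hence at most 8M²NΔ + 2N^{2/3} plain coordinates have w_l(b) ≠ z^j_l(b).

Summing over b gives at most 16p²M²γN + o(N) ≤ εN/2 plain coordinates on which w and z^j differ. At most εN/2 coordinates are not plain. This proves (iii). ■

### 4.5 Finding a Rare Itemset

Write μ\* = μ\*(λ,p−1,t) and ξ = η/4.

**Lemma 5** Let s, and then d, be sufficiently large. Every set 𝓘 of candidates with P(𝓘) ≥ μ\* + 2ξ contains p candidates, not necessarily distinct, such that the rows containing all of them lie in g Hamming balls of radius εN.

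Proof: For each sample Q, let

𝓕_Q = { F ⊆ Σ_Q : Pr[(ω,F) ∈ 𝓘 | Q(ω) = Q] ≥ ξ }.

Call Q *good* if μ_λ(𝓕_Q) > μ\*. Then

P(𝓘) ≤ E μ_λ(𝓕_Q) + ξ ≤ μ\* + Pr[Q is good] + ξ.

So Q is good with probability at least ξ.

For good Q, the family 𝓕_Q is not (p−1)-wise t-intersecting. Choose F_1,…,F_{p−1} ∈ 𝓕_Q with at most g common elements, and choose v^1(Q),…,v^g(Q) to include all these elements. For other Q, choose the patterns arbitrarily. Apply Lemma 4.

For good Q and b < p, let

H_{b,Q} = { ω : Q(ω) = Q and (ω,F_b) ∈ 𝓘 }.

Given Q, the key ω^b has independent entries, and it lies in H_{b,Q} with probability at least ξ. Apply Lemma 2 conditionally and average over Q. This gives

Pr[Q is good and dist(ω^b, H_{b,Q}) > γ] ≤ 4gζ²/(ξγ²).

Let H_p be the set of keys that occur in members of 𝓘. It has probability at least ξ. Lemma 2, without conditioning, bounds Pr[dist(ω^p,H_p) > γ] by the same quantity.

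By (2), we can make the sum of these p bounds less than ξ/2. Some outcome therefore has a good Q, satisfies Lemma 4(iii), and has all p distances at most γ. Fix such an outcome and replace each key by a nearest key in its set. This gives p members of 𝓘, of which the first p−1 have sample Q and lists F_1,…,F_{p−1}.

A row containing all p of them has w|_Q = v^j(Q) for some j. By (3), it also has δ(ω^b,w) ≤ 2γ for every b. So it lies within distance εN of z^j. ■

### 4.6 Building the Database

Call a candidate *regular* if its P-probability is at least (18L)^{−gN} and it is contained in a fraction of all rows that lies in [λ−η/2, λ+η/2].

**Lemma 6** For s, and then d, sufficiently large, the regular candidates have P-measure at least 1−η/8.

Proof: For each j and τ, the number of entries (j,l) in Q_τ is binomial with mean between s/Z and 4s/Z.

For large s, the set Σ_Q is therefore large with probability close to 1. By Chebyshev's inequality, |F|/|Σ_Q| is then within η/4 of λ with probability close to 1. By Observation 3 and Markov's inequality, with probability close to 1 at most a fraction η/4 of the rows have δ(ω,w) > γ. The pattern of a uniform row is uniform, so the frequency condition follows.

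With s fixed, Markov's inequality bounds |S(Q)| by a constant independent of N, with probability as close to 1 as we wish. In that case every F has μ_λ-probability at least a positive constant.

Finally, log₂(1/π(ω_i)) equals log₂Z on the base and log₂Z + a on layer a. Its mean is at most log₂Z + 4J/Z ≤ log₂Z + 1, and its variance is bounded independently of N. So π^I(ω) ≥ (8Z)^{−gN} ≥ (16L)^{−gN} with probability 1−o(1). These two lower bounds give the probability condition. ■

Proof of Theorem 2: *Items.* For each regular candidate x, create ⌊d·P(x)⌋ items that behave like x. Fill up to d items with copies of one regular candidate.

There are at most (18L)^{gN} = o(d) regular candidates. By Lemma 6, at most ηd/4 items are fillers. Any set of at least (μ\* + η)d items therefore represents a set of candidates of measure at least μ\* + 3η/4. Lemma 5 applies to this set.

*Transactions.* Draw ⌈2d^c⌉ rows independently and uniformly. Discard every drawn row that is within distance 2εN of another drawn row. By Observation 1, the expected fraction discarded is O(d^{c−c₁}) = o(1).

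By Hoeffding's inequality and a union bound over the d items, with probability 1−o(1) all frequencies among the drawn rows are within η/4 of their means. So we can fix an outcome in which at least d^c rows remain and all frequencies lie in [λ−η, λ+η].

A ball of radius εN contains at most one remaining row. The itemset supplied by Lemma 5 thus has support at most g = t−1. ■

Proof of Theorem 1(b) and (c): Choose c′ with c < c′ < (p−1)/g. Choose η₀ > 0 so small that λ = α + η₀ satisfies

λ < 1/(t+1) and λ^t + η₀ ≤ α^t + αη.

Apply Theorem 2 with c′, λ and η₀, and evaluate μ\* by (1).

Repeat every transaction r = ⌊(k−2)/g⌋ times. Since k ≥ g+2, we have r ≥ 1 and r ≥ k/(6g). Add one transaction containing all items. For large d the result is admissible. Private items may be assigned arbitrarily.

Every set of at least (α^t + αη)d items now contains an itemset of size at most p whose support is between 1 and gr+1 ≤ k−1. Such an itemset is a mole for every h. This proves (b).

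For (c), consider any transaction of a coherent release. Each set of at most p of its public items has support at least k in the release, and hence also in the original database. So the transaction has fewer than (α^t + αη)d public items. The original database has at least αnd public item occurrences. The fraction kept is therefore at most α^{t−1} + η. ■

The added transaction is needed only because Definition 1 tolerates itemsets of support 0. The argument for (c) does not use it.

## 5. CONCLUSION AND FUTURE WORK

Under the hypotheses of Theorem 1, a bounded attacker and a polynomial population allow a constant fraction of the items to be published, and the best constant is α^t. No suppression algorithm, whatever its running time, has a better worst-case guarantee than intersecting t random transactions. This is an asymptotic worst-case statement. The construction needs very large d, and it does not predict the loss on a particular real dataset.

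Several cases remain open.

1. **Larger frequencies.** For any α ∈ (0,1), Lemma 1 and the proof of Theorem 1(b) place the asymptotic worst-case optimum between μ\*(α,p,t) and μ\*(λ,p−1,t), for every λ > α. These quantities belong to Frankl's problem on multiply intersecting families, whose unweighted case was recently solved [15]. We do not know whether the lower value is always the answer.

2. **Attackers of power two.** Our coupling needs one fixed key and two keys that move alternately. It gives nothing for p = 2.

3. **The jump points.** We do not determine the optimum when (p−1)/c is an integer.

4. **Local suppression.** The proof of Lemma 1 also works when items are weighted by their supports. Together with Theorem 1(c), this places the worst-case fraction of occurrences kept between α^t and α^{t−1}. Closing this gap would give the exact price of preserving supports.
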